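\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\pCRM{\text{P-CRM}}
\def\CP{\mathrm{C}_{\mathrm{P}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{The Exact Rate of the Parallelized Circumcentered-Reflection Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Barros, Behling, Guigues and Santos proved that the Parallelized Circumcentered Reflection Method (\pCRM) converges linearly on $m$ affine subspaces, and no slower than simultaneous projections. We determine its exact worst-case rate for every collection of subspaces. The rate is $(K-1)/(K+1)$, where $K$ measures how far the distances to the individual subspaces are from determining the distance to their intersection. We then bound the advantage of \pCRM{} over simultaneous projections with the best real weights. In general, it is no larger than the advantage gained by discarding $m-1$ eigenvalues, and this number has the optimal order. For block systems of full row rank, the best weighted condition number is at most $\pi^2K/4$, whatever the number and sizes of the blocks. The constant $\pi^2/4$ is optimal, and no constant works once a single redundant equation is allowed. Closed formulas follow for two subspaces and for large Gaussian block systems.
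\end{abstract}

\section{Introduction}

We work in $\RR^n$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For an affine subspace $U$, we write $P_U$ for the projection onto $U$ and $R_U=2P_U-\mathrm{Id}$ for the reflection. Throughout, $U_1,\ldots,U_m$ are affine subspaces whose intersection $S$ is neither empty nor all of $\RR^n$. The problem of interest is
\begin{equation}
\text{given } x\in\RR^n,\ \text{compute } s^\star=P_S(x). \tag{LBAP}\label{LBAP}
\end{equation}

The Circumcentered Reflection Method (CRM) \cite{crm1,crm2} solves \ref{LBAP} using circumcenters of successive reflections. Barros, Behling, Guigues and Santos \cite{pcrm} studied its parallel version \pCRM,
\[
x_{k+1}=\CP(x_k):=\mathrm{circ}\big(x_k,R_{U_1}(x_k),\ldots,R_{U_m}(x_k)\big).
\]
Their main theorem gives linear convergence to $s^\star$ with the factor $r_P=(1-r_m^{-2})^{1/2}$, where $r_m$ is an error bound constant. They also show that \pCRM{} is at least as fast as F-SPM, a family of simultaneous projection methods with convex weights, and they suggest that it may be faster.

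Linear convergence bounds for circumcenters of general isometries were obtained by Bauschke, Ouyang and Wang \cite{bow1,bow2}. Exact rates are known for simultaneous projections \cite{reich,sharma}. Bello-Cruz \cite{bello} recently found the sharp rate of sequential CRM for two subspaces when the initial point lies in one of them; that work explicitly leaves \pCRM{} aside. The \pCRM{} step is also a memoryless relative of the multipreconditioned method of Bridson and Greif \cite{bridson}.

Our results are stated in terms of two quantities.

\begin{definition}\label{defK}
The distortion of $U_1,\ldots,U_m$ is
\[
K:=\sup\left\{\frac{\dist(x,S)^2}{\dist(y,S)^2}\ :\ y\notin S,\ \ \dist(x,U_i)=\dist(y,U_i)\ \text{ for } i=1,\ldots,m\right\}.
\]
\end{definition}

Let $V_i$ be the orthogonal complement of the direction of $U_i$, let $Q_i$ be the orthogonal projector onto $V_i$, and let $L=V_1+\cdots+V_m$. For $w\in\RR^m$, let $A_w$ be the restriction of $\sum_i w_iQ_i$ to $L$. Eigenvalues are always counted with multiplicity.

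\begin{definition}\label{defkappa}
For an integer $j\ge0$, $\kappa_j$ is the infimum of the numbers $\kappa\ge1$ for which some $A_w$ has at most $j$ eigenvalues outside $[1,\kappa]$.
\end{definition}

Thus $\kappa_0$ is the best condition number that weighting can produce. Simultaneous projections with the best real weights have the rate $(\kappa_0-1)/(\kappa_0+1)$.

This paper makes four contributions.\\

\noindent\textbf{Exact rate.} Theorem \ref{thmrate} shows that the optimal contraction factor of \pCRM{} is
\[
\rho:=\frac{K-1}{K+1},
\]
and that some trajectory attains it at every iteration. Moreover, \pCRM{} either terminates after one iteration or has nondecreasing error ratios. The proof adapts two known ideas. One is the polarization used to characterize norm retrieval by projections \cite{bahmanpour,casazza}, a property which is exactly the case $K=1$. The other is the monotonicity found by Akaike and Forsythe for steepest descent \cite{akaike,forsythe}.\\

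\noindent\textbf{Spectral bounds for arbitrary subspaces.} Theorem \ref{thmspec} states that
\[
\kappa_{m-1}\le K\le\kappa_0 .
\]
The upper bound is elementary, and implies that \pCRM{} is strictly faster than every F-SPM with a nonzero rate. The lower bound says that any further advantage comes from fewer than $m$ eigenvalues, in any dimension. The number of discarded eigenvalues must grow linearly in $m$. The comparison between optimizing coefficients for each vector and optimizing them once for all vectors goes back to Greenbaum and Gurvits \cite{greenbaum}. Our lower bound is in the spirit of index conditions for zeros of quadratic maps \cite[Chapter 20]{agrachev} and of rank bounds for locally linearly dependent operators \cite{bresar}.\\

\noindent\textbf{A sharp constant for independent subspaces.} Suppose that the $U_i$ come from a row partition of a linear system of full row rank. Theorem \ref{thmpi} states that
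\[
K\le\kappa_0\le\frac{\pi^2}{4}\,K,
\]
and that $\pi^2/4$ cannot be lowered. With one redundant equation, $\kappa_0/K$ is unbounded. For hyperplanes, comparisons of this kind belong to the theory of optimal matrix scaling of Bauer \cite{bauer} and of McCarthy and Strang \cite{mccarthy}. One of the two factors $\pi/2$ comes from the positive semidefinite Grothendieck inequality \cite{rietz,nesterov}. Our extremal example is built from two independent copies of the classical example for that inequality; see \cite{alon}.\\

\noindent\textbf{Explicit rates.} We evaluate $\rho$ for two subspaces and, in the limit of large dimension, for Gaussian block systems such as those tested in \cite{pcrm}.\\

Section \ref{secrate} establishes the exact rate. Section \ref{seccomp} compares it with the rate of weighted simultaneous projections, and Section \ref{secexpl} contains the closed formulas.

\section{Exact convergence rate of \pCRM}\label{secrate}

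\subsection{\pCRM{} method}

We study the method of \cite{pcrm} without modification.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

\pCRM

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] Set $x_0=x$ and $k=0$.
\item[1.] Reflect $x_k$ through each of $U_1,\ldots,U_m$.
\item[2.] Let $x_{k+1}=\CP(x_k)$ be the point of $\mathrm{aff}\{x_k,R_{U_1}(x_k),\ldots,R_{U_m}(x_k)\}$ that is equidistant from these $m+1$ points.
\item[3.] Increase $k$ by one and return to Step 1.
\end{itemize}
\rule[0.5ex]{\columnwidth}{1pt}

\subsection{Preliminary results}

The space $L$ is the orthogonal complement of the direction of $S$. Hence the error $e=x-P_S(x)$ ranges over $L$, and $x-P_{U_i}(x)=Q_ie$. For $f\in L$ put
\[
q(f):=\big(\|Q_1f\|^2,\ldots,\|Q_mf\|^2\big).
\]
Then $q(f)=0$ only for $f=0$, and $\langle f,A_wf\rangle=\langle w,q(f)\rangle$. Definition \ref{defK} becomes
\begin{equation}\label{Kmax}
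K=\max\big\{\|f\|^2/\|g\|^2\ :\ f,g\in L\setminus\{0\},\ q(f)=q(g)\big\}\ \ge1.
\end{equation}
The maximum exists because the pairs with $q(f)=q(g)$ and $\|f\|^2+\|g\|^2=1$ form a compact set on which neither vector vanishes.

For $a\in L$ define
\[
N(a):=\{b\in L:\ \langle b,Q_ia\rangle=0\ \text{ for } i=1,\ldots,m\}.
\]
Since the $Q_i$ are self-adjoint, $b\in N(a)$ if and only if $a\in N(b)$. The first lemma expresses an iteration through these subspaces. It is a reformulation of the description of the circumcenter as a projection in \cite{crm2,pcrm}.

\begin{lemma}\label{lemstep}
Let $s^\star=P_S(x)$ and $e=x-s^\star$. Then $\CP(x)$ exists, is unique, and equals $s^\star+P_{N(e)}(e)$. In particular, $P_S(\CP(x))=s^\star$.
\end{lemma}

\begin{proof}
We have $R_{U_i}(x)=x-2Q_ie$. So $z$ lies in the affine hull of $x$ and its reflections exactly when $z-s^\star\in e+\spn\{Q_1e,\ldots,Q_me\}$. Also,
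\[
\|z-R_{U_i}(x)\|^2-\|z-x\|^2=4\langle z-x,Q_ie\rangle+4\|Q_ie\|^2=4\langle z-s^\star,Q_ie\rangle ,
\]
so equidistance means that $z-s^\star$ is orthogonal to that span. Together, the two conditions say that $z-s^\star=P_{N(e)}(e)$. This vector lies in $L$, which gives the last claim.
\end{proof}

The second lemma identifies $\rho$ as the largest cosine between a vector $a$ and the subspace $N(a)$.

\begin{lemma}\label{lemangle}
\begin{enumerate}
\item[(i)] If $a\in L$ and $b\in N(a)$, then $\langle a,b\rangle\le\rho\|a\|\|b\|$.
\item[(ii)] Let $f,g\in L\setminus\{0\}$ satisfy $q(f)=q(g)$ and $\|f\|^2=t\|g\|^2$ with $t>1$. Then $a=f+g$ and $b=f-g$ are nonzero, $b\in N(a)$, and $\langle a,b\rangle\ge\frac{t-1}{t+1}\|a\|\|b\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use the identity $\langle f-g,Q_i(f+g)\rangle=\|Q_if\|^2-\|Q_ig\|^2$.

(i) We may assume that $\|a\|=\|b\|=1$. The vectors $f=(a+b)/2$ and $g=(a-b)/2$ satisfy $q(f)=q(g)$, so $\|f\|^2\le K\|g\|^2$. This reads $1+\langle a,b\rangle\le K(1-\langle a,b\rangle)$, which is the claim.

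(ii) The identity gives $b\in N(a)$. Furthermore, $\langle a,b\rangle=(t-1)\|g\|^2>0$ and $\|a\|\|b\|\le\frac12(\|a\|^2+\|b\|^2)=(t+1)\|g\|^2$.
\end{proof}

\subsection{Convergence of \pCRM}

We can now replace the factor $r_P$ of \cite{pcrm} by the optimal one. By part (iii), it is optimal both as a bound for one iteration and as an asymptotic rate.

\begin{theorem}\label{thmrate}
For $x\in\RR^n$, let $e_k=\CP^k(x)-P_S(x)$.
\begin{enumerate}
\item[(i)] $\|e_{k+1}\|\le\rho\|e_k\|$ for all $k\ge0$.
\item[(ii)] $\|e_{k+1}\|^2\le\|e_k\|\|e_{k+2}\|$ for all $k\ge0$. Hence either $e_1=0$, or no $e_k$ vanishes and the ratios $\|e_{k+1}\|/\|e_k\|$ are nondecreasing, with a limit in $(0,\rho]$.
\item[(iii)] For some $x\notin S$, we have $\|e_{k+1}\|=\rho\|e_k\|$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lemstep}, $e_{k+1}=P_{N(e_k)}(e_k)$. Thus $\|e_{k+1}\|^2=\langle e_k,e_{k+1}\rangle$, and Lemma \ref{lemangle}-(i) yields (i).

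Since $e_{k+1}\in N(e_k)$, we also have $e_k\in N(e_{k+1})$. Therefore
\[
\langle e_{k+2},e_k\rangle=\langle P_{N(e_{k+1})}(e_{k+1}),e_k\rangle=\langle e_{k+1},e_k\rangle=\|e_{k+1}\|^2,
\]
and (ii) follows from the Cauchy--Schwarz inequality.

If $K=1$, then (iii) follows from (i). Otherwise apply Lemma \ref{lemangle}-(ii) to a maximizing pair in \eqref{Kmax}, and choose $x$ with $e_0=a$. Then $\|e_1\|\ge\langle a,b\rangle/\|b\|\ge\rho\|e_0\|$. By (i) and (ii), all the ratios equal $\rho$.
\end{proof}

\section{Comparison with weighted simultaneous projections}\label{seccomp}

For $w\in\RR^m$, consider the iteration
\[
x\ \leftarrow\ x+\sum_{i=1}^m w_i\big(P_{U_i}(x)-x\big).
\]
F-SPM is the case $w_i>0$, $\sum_iw_i\le1$. We also allow extrapolation and negative weights. Each iteration multiplies the error by the self-adjoint operator $I-A_w$, so the exact rate is $\|I-A_w\|$. By rescaling $w$,
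\[
\inf_{w\in\RR^m}\|I-A_w\|=\frac{\kappa_0-1}{\kappa_0+1}.
\]
For large $\kappa$, a rate $(\kappa-1)/(\kappa+1)$ corresponds to about $\frac\kappa2\log\frac1\varepsilon$ iterations for relative accuracy $\varepsilon$. On ill-conditioned problems, $\kappa_0/K$ is therefore the factor by which \pCRM{} reduces the worst-case number of iterations, relative to the best weights.

\subsection{Preliminary results}

The first result is an alternative: a subspace either contains a pair with prescribed distortion, or admits weights that are good up to $m-1$ eigenvalues. The compression of $A_w$ to a subspace $M\subset L$ is the operator $P_MA_w|_M$.

\begin{lemma}\label{lemalt}
Let $M$ be a linear subspace of $L$ and let $t>1$. At least one of the following holds.
\begin{enumerate}
\item[(a)] There are unit vectors $f,g\in M$ with $t\,q(f)=q(g)$.
\item[(b)] For some $w$, the compression of $A_w$ to $M$ has at most $m-1$ eigenvalues outside $[1,t]$.
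\end{enumerate}
\end{lemma}

\begin{proof}
If $\dim M<m$, then (b) is trivial. Assume that $\dim M\ge m$ and that (a) fails. Let $(f,g)$ minimize
\[
\Phi(f,g)=\tfrac12\|t\,q(f)-q(g)\|^2
\]
over pairs of unit vectors of $M$, and put $w=t\,q(f)-q(g)\ne0$. Let $A$ be the compression of $A_w$ to $M$, and let $\alpha=\langle f,Af\rangle$ and $\beta=\langle g,Ag\rangle$. Then
\begin{equation}\label{gap}
t\alpha-\beta=\|w\|^2>0.
\end{equation}
For $u,v\in M$ with $u\perp f$ and $v\perp g$, define
\begin{align*}
D(u,v)&=\big(t\langle Q_if,u\rangle-\langle Q_ig,v\rangle\big)_{i=1}^m,\\
B(u,v)&=t\langle u,(A-\alpha I)u\rangle+\langle v,(\beta I-A)v\rangle .
\end{align*}
Let $f_s$ and $g_s$ be the normalizations of $f+su$ and $g+sv$. We have
\[
\|Q_if_s\|^2=\|Q_if\|^2+2s\langle Q_if,u\rangle+s^2\big(\|Q_iu\|^2-\|u\|^2\|Q_if\|^2\big)+O(s^3),
\]
and likewise for $g_s$. Consequently,
\[
\Phi(f_s,g_s)=\Phi(f,g)+2s\langle w,D(u,v)\rangle+s^2\big(2\|D(u,v)\|^2+B(u,v)\big)+O(s^3).
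\]
By minimality, $\langle w,D(u,v)\rangle=t\langle Af,u\rangle-\langle Ag,v\rangle$ vanishes for all such $u,v$. It follows that $Af=\alpha f$ and $Ag=\beta g$, and that the linear map $D$ takes values in $w^\perp$. So $D$ has rank at most $m-1$. Minimality also gives $B\ge0$ on $\ker D$.

Let $M_-$ be spanned by the eigenvectors of $A$ with eigenvalue less than $\alpha$, and $M_+$ by those with eigenvalue greater than $\beta$. Then $M_-\perp f$, $M_+\perp g$, and $B$ is negative definite on $M_-\times M_+$. Hence $D$ is injective on this product, and
\[
\dim M_-+\dim M_+\le m-1 .
\]
As $\dim M\ge m$, some eigenvalue $\lambda$ satisfies $\alpha\le\lambda\le\beta$. With \eqref{gap} this gives $\alpha\le\beta<t\alpha$, so $\alpha>0$. The weights $w/\alpha$ satisfy (b).
\end{proof}

The next two lemmas produce the constant $\pi^2/4$. We write $\gamma:=\sqrt{2/\pi}$ for the mean absolute value of a standard normal variable. The first paragraph of the following proof is the argument of Rietz \cite{rietz}; see also \cite{alon}.

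\begin{lemma}\label{lemround}
Let $I_1,\ldots,I_m$ partition $\{1,\ldots,\ell\}$. Let $H,X,Y$ be positive semidefinite $\ell\times\ell$ matrices such that $\sum_{j\in I_i}X_{jj}=\sum_{j\in I_i}Y_{jj}$ for every $i$. Then there are random vectors $y,z\in\RR^\ell$ with $\|y_{I_i}\|\le\|z_{I_i}\|$ for every $i$, and
\[
\EE\,z^THz=\tr(HY),\qquad \EE\,y^THy\ge\gamma^4\tr(HX).
\]
\end{lemma}

\begin{proof}
Let $\sigma_i^2$ be the common value of the two sums over $I_i$. Let $h$ be a centered Gaussian vector with covariance $X$, and set $v_j=\sqrt{X_{jj}}\,\sign(h_j)$. If $X_{jj}>0$, then $\EE[h_k\mid h_j]=X_{jk}h_j/X_{jj}$. If $X_{jj}=0$, the $j$-th row of $X$ vanishes. It follows that $\EE\,vh^T=\gamma X$, and hence
\[
0\le\EE\,(v-\gamma h)^TH(v-\gamma h)=\EE\,v^THv-\gamma^2\tr(HX).
\]
We may therefore fix a deterministic vector $v$ with $\|v_{I_i}\|=\sigma_i$ for all $i$ and $v^THv\ge\gamma^2\tr(HX)$.

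Now let $z$ be a centered Gaussian vector with covariance $Y$, so that $\EE\,z^THz=\tr(HY)$. Put $\mu_i=\EE\|z_{I_i}\|$. Taking expectations in
\[
\sigma_i\|z_{I_i}\|\ge\sum_{j\in I_i}\sqrt{Y_{jj}}\,|z_j|
\]
gives $\mu_i\ge\gamma\sigma_i$. Define $y_{I_i}=\gamma\mu_i^{-1}\|z_{I_i}\|\,v_{I_i}$ if $\sigma_i>0$, and $y_{I_i}=0$ otherwise. Then $\|y_{I_i}\|\le\|z_{I_i}\|$ and $\EE\,y=\gamma v$. By Jensen's inequality, $\EE\,y^THy\ge\gamma^2v^THv\ge\gamma^4\tr(HX)$.
\end{proof}

To show that both losses of $\gamma^2$ can occur together, we need a finite substitute for the uniform distribution on a sphere.

\begin{lemma}\label{lemsphere}
For every $\varepsilon>0$ there are an integer $d$ and a random vector $\theta\in\RR^d$, taking finitely many values, such that $\|\theta\|^2=d$, $\EE\,\theta=0$, $\EE\,\theta\theta^T=I$, and $\EE|\langle u,\theta\rangle|\le(\gamma+\varepsilon)\|u\|$ for all $u\in\RR^d$.
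\end{lemma}

\begin{proof}
Let $G$ be standard Gaussian in $\RR^d$ and let $\theta_0=\sqrt d\,G/\|G\|$. For a unit vector $u$, independence of $\|G\|$ and $\theta_0$ gives $\EE|\langle u,\theta_0\rangle|=\gamma\sqrt d/\EE\|G\|$. This is at most $\gamma+\varepsilon/2$ when $d$ is large. Move $\theta_0$ to a nearest point of a finite $\varepsilon/2$-net of the sphere of radius $\sqrt d$; the required bound then holds for all $u$. Finally, apply an independent, uniformly random signed permutation of the coordinates. This preserves the bound, and makes the mean zero and the covariance the identity.
\end{proof}

\subsection{Arbitrary subspaces}

We now enclose the distortion between two spectral quantities, with no assumption on the subspaces.

\begin{theorem}\label{thmspec}
We have
\[
\kappa_{m-1}\le K\le\kappa_0 .
\]
In particular, if an instance of F-SPM has rate $r$, then $\rho\le r/(2-r)$.
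\end{theorem}

\begin{proof}
If the spectrum of $A_w$ lies in $[1,\kappa]$ and $q(f)=q(g)$, then
\[
\|f\|^2\le\langle w,q(f)\rangle=\langle w,q(g)\rangle\le\kappa\|g\|^2 .
\]
Hence $K\le\kappa_0$.

Let $t>K$ and apply Lemma \ref{lemalt} with $M=L$. Alternative (a) would give $q(\sqrt t f)=q(g)$ for unit vectors $f,g$, contradicting \eqref{Kmax}. So (b) holds and $\kappa_{m-1}\le t$. Letting $t$ decrease to $K$ proves the lower bound.

For F-SPM with rate $r$, the spectrum of $A_w$ lies in $[1-r,1]$. Thus $K\le1/(1-r)$, which is equivalent to $\rho\le r/(2-r)$.
\end{proof}

The index $m-1$ cannot be replaced by a sublinear function of $m$, even at the price of a multiplicative constant depending on $m$.

\begin{proposition}\label{prophankel}
Let $m=4p+1$ with $p\ge1$, and let $\varepsilon>0$. There are $m$ hyperplanes in $\RR^{2p+1}$ with $K=1$ and $\kappa_j\ge\varepsilon^{-2}$ for every $j<(m-1)/8$.
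\end{proposition}

\begin{proof}
Put $\delta_k=1$ for even $k$ and $\delta_k=\varepsilon$ for odd $k$. Take the hyperplanes through the origin with normals $n_i=(\delta_k\,i^k)_{k=0}^{2p}$, for $i=1,\ldots,m$. A nonzero vector is orthogonal to at most $2p$ of these normals, since a nonzero polynomial of degree at most $2p$ has at most $2p$ roots. In particular, $L=\RR^{2p+1}$. The relation $b\in N(a)$ means that $\langle a,n_i\rangle\langle b,n_i\rangle=0$ for all $4p+1$ indices, which forces $a=0$ or $b=0$. By Lemma \ref{lemangle}-(ii), $K=1$.

For a matrix $F$ indexed by $0,\ldots,2p$, define the $p\times p$ submatrices
\[
F'=(F_{2k+1,\,2l+1})_{0\le k,l<p},\qquad F''=(F_{2k,\,2l+2})_{0\le k,l<p}.
\]
The entries of $A_w$ have the form $\delta_k\delta_lh_{k+l}$, so $A_w'=\varepsilon^2A_w''$. Suppose that at most $j$ eigenvalues of $A_w$ lie outside $[1,\kappa]$. Then $A_w=B+R$ with $I\preceq B\preceq\kappa I$ and $\operatorname{rank}R\le j$. The matrix $B'-\varepsilon^2B''=\varepsilon^2R''-R'$ has rank at most $2j<p$, so it annihilates a unit vector $u$. Therefore $1\le\|B'u\|=\varepsilon^2\|B''u\|\le\varepsilon^2\kappa$.
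\end{proof}

\subsection{Independent subspaces}

We call $U_1,\ldots,U_m$ \emph{independent} if $\dim L=\sum_i\dim V_i$. Equivalently, they are the solution sets of the row blocks of a linear system of full row rank. In this case no eigenvalue has to be discarded, provided that we accept a universal constant.

\begin{theorem}\label{thmpi}
If $U_1,\ldots,U_m$ are independent, then
\[
K\le\kappa_0\le\frac{\pi^2}{4}K,
\qquad\text{and hence}\qquad
\frac{4\kappa_0-\pi^2}{4\kappa_0+\pi^2}\le\rho\le\frac{\kappa_0-1}{\kappa_0+1}.
\]
The supremum of $\kappa_0/K$ over independent collections, with $m$ and $n$ arbitrary, is exactly $\pi^2/4$.
\end{theorem}

\begin{proof}
\emph{The inequality.} Let $\ell=\dim L$ and choose an orthonormal basis of each $V_i$. Let $y\in\RR^\ell$ list the inner products of $f\in L$ with these vectors, the block $I_i$ corresponding to $V_i$. By independence, $f\mapsto y$ is a linear bijection. We have $\|Q_if\|=\|y_{I_i}\|$, and $\|f\|^2=y^THy$ for a positive definite matrix $H$. Moreover, $\langle f,A_wf\rangle=y^TD_wy$, where $D_w$ is diagonal with entry $w_i$ on $I_i$.

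A convex function on a product of balls attains its maximum on the product of the boundary spheres. So \eqref{Kmax} gives
\begin{equation}\label{dom}
y^THy\le K\,z^THz\qquad\text{whenever }\|y_{I_i}\|\le\|z_{I_i}\|\text{ for all } i.
\end{equation}

Let $0<t<\kappa_0$. The affine set $\{(D_w-H,\ tH-D_w):w\in\RR^m\}$ contains no pair of positive definite matrices. Separating it from the open cone of such pairs, we obtain positive semidefinite matrices $X,Y$, not both zero, with
\[
\tr\big(X(D_w-H)\big)+\tr\big(Y(tH-D_w)\big)\le0\qquad\text{for all }w\in\RR^m.
\]
The coefficient of each $w_i$ must vanish. Hence $X$ and $Y$ satisfy the hypothesis of Lemma \ref{lemround}, both are nonzero, and $\tr(HX)\ge t\tr(HY)>0$. Applying \eqref{dom} to the random vectors of that lemma and taking expectations, we get
\[
K\tr(HY)\ge\gamma^4\tr(HX)\ge\gamma^4\,t\tr(HY).
\]
Since $\gamma^4=4/\pi^2$, letting $t$ increase to $\kappa_0$ gives $\kappa_0\le\pi^2K/4$. The bound $K\le\kappa_0$ is part of Theorem \ref{thmspec}.

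\medskip
\emph{Sharpness.} Let $\Omega$ be a finite set and let $\mathcal H$ be a positive definite quadratic form on $\RR^\Omega$. Regard $\RR^\Omega$ as a Euclidean space with squared norm $\mathcal H$. The coordinate hyperplanes $\{y:y(\omega)=0\}$ are independent, and the squared distance to each is a positive multiple of $y(\omega)^2$. For this collection,
\begin{itemize}
\item $K$ is the maximum of $\mathcal H(y)/\mathcal H(z)$ over nonzero $y,z$ with $|y|=|z|$ pointwise;
\item $\kappa_0$ is the infimum of the $\kappa$ such that $\mathcal H\le\mathcal D\le\kappa\mathcal H$ for some diagonal form $\mathcal D(y)=\sum_\omega c_\omega y(\omega)^2$.
\end{itemize}
It remains to choose $\Omega$ and $\mathcal H$.

Let $\theta,\theta'$ be independent copies of the vector of Lemma \ref{lemsphere}, and let $\Omega$ be the support of $(\theta,\theta')$. We view elements of $\RR^\Omega$ as random variables, with the auxiliary norm $\|y\|_2=(\EE\,y^2)^{1/2}$. The coordinates $\theta_1,\ldots,\theta_d,\theta'_1,\ldots,\theta'_d$ are orthonormal for this norm. Let $\Pi$ and $\Pi'$ be the corresponding orthogonal projectors onto $\spn\{\theta_k\}$ and $\spn\{\theta'_k\}$. For $\Lambda\ge1$, set
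\[
\mathcal H(y)=\Lambda\|\Pi y\|_2^2+\Lambda^{-1}\|\Pi'y\|_2^2+\|y-\Pi y-\Pi'y\|_2^2 .
\]

Suppose that $\mathcal H\le\mathcal D\le\kappa\mathcal H$ with $\mathcal D$ diagonal. Since $\sum_k\theta_k^2=\sum_k(\theta'_k)^2$ pointwise,
\[
d\Lambda\le\sum_k\mathcal D(\theta_k)=\sum_k\mathcal D(\theta'_k)\le\kappa d\Lambda^{-1}.
\]
Thus $\kappa_0\ge\Lambda^2$.

Next, suppose that $|y|=|z|$ and $\mathcal H(z)=1$. Then $\|y\|_2=\|z\|_2\le\sqrt\Lambda$ and $\|z-\Pi'z\|_2\le1$. Let $\xi\in\spn\{\theta_k\}$ with $\|\xi\|_2=1$. The variables $\xi$ and $\Pi'z$ are independent, so Lemma \ref{lemsphere} gives
\[
\EE\,\xi y\le\EE|\xi||z|\le\EE|\xi|\ \EE|\Pi'z|+1\le(\gamma+\varepsilon)^2\sqrt\Lambda+1 .
\]
The right-hand side therefore bounds $\|\Pi y\|_2$. As $\mathcal H(y)\le\Lambda\|\Pi y\|_2^2+\|y\|_2^2$, we conclude that
\[
\frac K{\kappa_0}\le\Big((\gamma+\varepsilon)^2+\Lambda^{-1/2}\Big)^2+\Lambda^{-1}.
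\]
This bound tends to $4/\pi^2$ as $\Lambda\to\infty$ and $\varepsilon\to0$.
\end{proof}

Independence cannot be relaxed, even by one equation.

\begin{proposition}\label{propfour}
For four planes in $\RR^3$ meeting in a single point, $\kappa_0$ can be arbitrarily large while $K$ stays bounded.
\end{proposition}

\begin{proof}
Take the planes through the origin with normals $n_i=(\varepsilon\cos\varphi_i,\varepsilon\sin\varphi_i,1)$, where $\varepsilon>0$ and $(\varphi_1,\ldots,\varphi_4)=(0,\frac{2\pi}3,-\frac{2\pi}3,\pi)$. Every $A_w$ satisfies $(A_w)_{11}+(A_w)_{22}=\varepsilon^2(A_w)_{33}$, so $\kappa_0\ge2\varepsilon^{-2}$.

Any three normals are linearly independent. Hence, if $a,b\neq0$ and $b\in N(a)$, then $a$ is orthogonal to two normals $n_i,n_j$, and $b$ to the other two, $n_k,n_l$. The line orthogonal to $n_i$ and $n_j$ is spanned by
\[
\Big(\cos\tfrac{\varphi_i+\varphi_j}2,\ \sin\tfrac{\varphi_i+\varphi_j}2,\ -\varepsilon\cos\tfrac{\varphi_i-\varphi_j}2\Big).
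\]
As $\varepsilon\to0$, the absolute cosine between $a$ and $b$ tends to $|\cos\frac12(\varphi_i+\varphi_j-\varphi_k-\varphi_l)|$. The three pairings give $0$, $\sqrt3/2$ and $\sqrt3/2$. By Lemma \ref{lemangle}, $\rho\to\sqrt3/2$, so $K$ stays bounded.
\end{proof}

\subsection{Open sets of slow initial points}

The operator $\CP$ can be discontinuous, and slow initial points can be exceptional. For hyperplanes, for instance, \pCRM{} terminates in one iteration from any point outside their union \cite{pcrm}. The next result gives versions of our lower bounds that survive perturbation of the initial point.

\begin{proposition}\label{propopen}
Let $t>1$, and assume one of the following:
\begin{enumerate}
\item[(i)] $t<\kappa_{3m-1}$;
\item[(ii)] $t<K$, the subspaces are independent, and $\dim V_i\ge2$ for all $i$.
\end{enumerate}
Then, for all $x$ in a nonempty open set, $\|e_{k+1}\|>\frac{t-1}{t+1}\|e_k\|$ for every $k\ge0$.
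\end{proposition}

\begin{proof}
Call $u\in L$ regular if $\dim\spn\{Q_1u,\ldots,Q_mu\}$ is as large as possible. Regular vectors form an open subset of $L$, on which $u\mapsto P_{N(u)}(u)$ is continuous. We first find a regular $u$ and nonzero $a,b\in L$ such that
\begin{equation}\label{triple}
b\in N(a)\cap N(u),\qquad\langle a,b\rangle>\tfrac{t-1}{t+1}\|a\|\|b\|.
\end{equation}

In case (i), take any regular $u$ and any $t'\in(t,\kappa_{3m-1})$. Apply Lemma \ref{lemalt} with $t'$ and $M=N(u)$, which has codimension at most $m$ in $L$. If (b) held, Cauchy interlacing would leave $A_w$ with at most $(m-1)+2m$ eigenvalues outside $[1,t']$, contradicting $t'<\kappa_{3m-1}$. So (a) holds, and Lemma \ref{lemangle}-(ii) provides $a,b\in N(u)$ satisfying \eqref{triple}.

In case (ii), obtain $a,b$ from a maximizing pair in \eqref{Kmax} by Lemma \ref{lemangle}-(ii). By independence, $u\mapsto(Q_iu)_i$ maps $L$ onto $V_1\times\cdots\times V_m$. We can thus choose $u$ with $0\ne Q_iu\perp Q_ib$ for every $i$. The vectors $Q_iu$ are linearly independent, so $u$ is regular, and \eqref{triple} holds.

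A minor of the matrix with columns $Q_i(u+sa)$ that is nonzero at $s=0$ vanishes for only finitely many $s$. Hence $a+\varepsilon u$ is regular for all small $\varepsilon>0$. Also, $b\in N(a+\varepsilon u)$. By \eqref{triple}, the first error ratio exceeds $(t-1)/(t+1)$ when $e_0=a+\varepsilon u$ and $\varepsilon$ is small. By continuity, the same holds for all nearby $e_0$. Theorem \ref{thmrate}-(ii) extends the inequality to every $k$.
\end{proof}

\section{Explicit rates}\label{secexpl}

For two subspaces, the rate depends only on the cosine $c$ of their Friedrichs angle and on whether they are independent. For comparison, the factor obtained in \cite{pcrm} is $r_P=2/\sqrt{5-c^2}$, which always exceeds $0.89$.

\begin{proposition}\label{proptwo}
Let $m=2$, and suppose that neither subspace contains the other. Then $K=\kappa_0$, and
\[
\rho=c\quad\text{if }V_1\cap V_2=\{0\},\qquad\qquad\rho=\frac{1+c}{3-c}\quad\text{otherwise}.
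\]
\end{proposition}

\begin{proof}
Let $V_0=V_1\cap V_2$ and $V_i'=V_i\cap V_0^\perp\ne\{0\}$. The Friedrichs angle is unchanged by passing to orthogonal complements \cite{deutsch}. So $c$ is the largest cosine between $V_1'$ and $V_2'$, and there are unit vectors $n_i\in V_i'$ with $Q_1n_2=cn_1$ and $Q_2n_1=cn_2$. On $V_1'+V_2'$, the operator $Q_1+Q_2$ has the spectrum of a Gram matrix $\left(\begin{smallmatrix}I&C\\C^T&I\end{smallmatrix}\right)$ with $\|C\|=c$, which lies in $[1-c,1+c]$. On $V_0$ it equals $2I$. Thus $\kappa_0\le\frac{1+c}{1-c}$ if $V_0=\{0\}$, and $\kappa_0\le\frac2{1-c}$ otherwise.

The vector $f=n_1-n_2$ has $\|f\|^2=2(1-c)$ and $\|Q_1f\|=\|Q_2f\|=1-c$. In the first case take $g=\frac{1-c}{1+c}(n_1+n_2)$. In the second take $g\in V_0$ of norm $1-c$. Then $q(f)=q(g)$, and $\|f\|^2/\|g\|^2$ equals the respective bound on $\kappa_0$. Since $K\le\kappa_0$, both equal that bound.
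\end{proof}

We turn to overdetermined Gaussian systems. Fix $m\ge2$, and for $\alpha\in(1/m,1)$ define the continuous functions
\[
\lambda_-(\alpha)=\Big(\sqrt{(m-1)\alpha}-\sqrt{1-\alpha}\Big)^2,\qquad
\lambda_+(\alpha)=\begin{cases}\big(\sqrt{(m-1)\alpha}+\sqrt{1-\alpha}\big)^2,&\alpha\le1-\frac1m,\\ m,&\alpha>1-\frac1m.\end{cases}
\]
We use two facts from free probability. Let $\mathbf s_1,\ldots,\mathbf s_m$ be free standard semicircular elements of a von Neumann algebra with a faithful normal tracial state $\tau$.
\begin{itemize}
\item[(F1)] Let $W_1,\ldots,W_m$ be independent normalized $n\times n$ matrices from the Gaussian orthogonal ensemble. Almost surely, for every noncommutative polynomial $p$, we have $\frac1n\tr p(W)\to\tau(p(\mathbf s))$ \cite[Section 5.4]{agz} and $\|p(W)\|\to\|p(\mathbf s)\|$ \cite{schultz}.
\item[(F2)] The sum of $m$ free projections of trace $\alpha\in(1/m,1)$ has the free binomial law. The smallest and largest points of its support are $\lambda_-(\alpha)$ and $\lambda_+(\alpha)$; see \cite{saitoh}.
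\end{itemize}
By uniform approximation, (F1) extends to polynomials in continuous functions of the individual $W_i$. A bounded number of eigenvalues does not affect a limiting spectral distribution, so the two bounds of Theorem \ref{thmspec} meet in the limit.

\begin{theorem}\label{thmgauss}
Let $U_i=\{x\in\RR^n:B_ix=b_i\}$, $i=1,\ldots,m$, have a common point, where the $B_i$ are independent $d_n\times n$ matrices with independent standard normal entries. If $m$ is fixed and $d_n/n\to\alpha\in(1/m,1)$, then, in probability,
\[
\rho\ \longrightarrow\ \frac{\lambda_+(\alpha)-\lambda_-(\alpha)}{\lambda_+(\alpha)+\lambda_-(\alpha)}.
\]
For $\alpha\le1-1/m$, this limit equals $2\sqrt{(m-1)\alpha(1-\alpha)}\big/\big(1+(m-2)\alpha\big)$.
\end{theorem}

\begin{proof}
The $V_i$ are independent, uniformly distributed subspaces of dimension $d_n$. Without changing the law of $K$, we may let $V_i$ be spanned by the eigenvectors of the $d_n$ smallest eigenvalues of $W_i$. We show that $K\to\lambda_+(\alpha)/\lambda_-(\alpha)$ whenever the limits in (F1) hold.

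Let $\eta$ be the $\alpha$-quantile of the semicircle law, let $\chi_\eta$ be the indicator function of $(-\infty,\eta]$, and put $\mathbf q_i=\chi_\eta(\mathbf s_i)$. These are free projections of trace $\alpha$. For small $\varepsilon>0$, choose continuous functions $\phi_\pm$ with
\[
\chi_{\eta-2\varepsilon}\le\phi_-\le\chi_{\eta-\varepsilon},\qquad\chi_{\eta+\varepsilon}\le\phi_+\le\chi_{\eta+2\varepsilon}.
\]
For large $n$ we have $\phi_-(W_i)\preceq Q_i\preceq\phi_+(W_i)$. Sum over $i$, use (F1) and (F2), and let $\varepsilon\to0$. This shows that the spectrum of $\sum_iQ_i$ eventually lies in any given neighborhood of $[\lambda_-(\alpha),\lambda_+(\alpha)]$. Thus $L=\RR^n$ for large $n$, and $\limsup K\le\lambda_+(\alpha)/\lambda_-(\alpha)$ by Theorem \ref{thmspec}. Moreover, $Q_i-\phi_-(W_i)$ has norm at most one and, for large $n$, rank $O(\varepsilon n)$. Hence the normalized mixed moments of the $Q_i$ converge to those of the $\mathbf q_i$.

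Suppose that $K<t$ along a subsequence. By Theorem \ref{thmspec}, for large $n$ in this subsequence there are unit vectors $w^{(n)}$ and numbers $\beta_n\in(0,\sqrt m]$ such that at most $m-1$ eigenvalues of $A_{w^{(n)}}$ lie outside $[\beta_n,t\beta_n]$. Passing to a further subsequence, assume that $w^{(n)}\to w$ and $\beta_n\to\beta$. The spectral distribution of $A_{w^{(n)}}$ converges to that of $\sum_iw_i\mathbf q_i$. As $\tau$ is faithful, we obtain
\begin{equation}\label{freeineq}
\beta I\preceq\sum_iw_i\mathbf q_i\preceq t\beta I.
\end{equation}
The middle element has variance $\alpha(1-\alpha)\|w\|^2>0$, so $\beta>0$. The joint law of the $\mathbf q_i$ is invariant under permutations, so \eqref{freeineq} also holds with the entries of $w$ permuted. Averaging over permutations shows that it holds with equal weights. By (F2), $t\ge\lambda_+(\alpha)/\lambda_-(\alpha)$, which completes the proof.
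\end{proof}

The test problems of \cite{pcrm} with zero coherence parameter are Gaussian, with $(m-1)n$ rows split into $m$ blocks. This proportion corresponds to $\alpha=1-1/m$. For fixed $m\ge3$, the limiting rate of \pCRM{} is then $2(m-1)/((m-1)^2+1)$.

\section{Concluding Remarks}

The worst-case rate of \pCRM{} is exactly $(K-1)/(K+1)$, and its error ratios never improve along a trajectory. Without computing any weights in advance, the method is always as fast as optimally weighted and extrapolated simultaneous projections. Its further advantage $\kappa_0/K$ is absent for two subspaces and has supremum $\pi^2/4$ for independent subspaces. For redundant systems the advantage is unbounded, but it never exceeds the effect of discarding $m-1$ eigenvalues. All these comparisons count iterations, and do not include the cost of computing a circumcenter.

Two questions are not settled here. We do not know whether $\kappa_0/K$ is bounded for three subspaces that are not independent. Also, Proposition \ref{prophankel} determines the best index in Theorem \ref{thmspec} only up to a constant factor.

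\end{document}
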